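# How Far Can Byzantine-Robust SVRG Be Accelerated?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Byzantine-robust method BR-LSVRG of Fedin and Gorbunov aggregates SVRG estimators robustly, and its linear rate is proved only for large batches. We ask how much a better server rule or aggregator can gain. We study methods whose workers draw independent uniform minibatches and keep no private state, and whose server sees only the robust aggregate. Consider a smooth strongly convex sum of $m$ convex terms with condition number $\kappa$, in high dimension, and let the aggregator tolerate $\delta n\ge\log_2 m$ of the $n$ workers. With full gradients and one minibatch size, the optimal number of gradients per worker is $\delta^{1/3}m^{2/3}\sqrt\kappa$ up to logarithmic factors, whenever this exceeds a constant multiple of the single-machine complexity $m+\sqrt{m\kappa}$. With a fixed number $\ell$ of minibatch sizes, the same holds with $\delta(m/\delta)^{1/(2-2^{-\ell})}\sqrt\kappa$. The lower bounds hold for every robust aggregator and every server rule, even when nobody attacks. A new accelerated method attains them. For fixed $\delta$ and large $\kappa$, tolerating a single Byzantine worker with one minibatch size already costs $\Omega(m^{3/5}\sqrt\kappa)$.

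## 1 Introduction

This paper studies the problem
$$\min_{x\in\mathbb R^d}\Big\{f(x)=\frac1m\sum_{j=1}^m f_j(x)\Big\},\tag{1}$$
where the summands are convex and $L$-smooth and $f$ is $\mu$-strongly convex. Let $\kappa=L/\mu$. One machine solves (1) with $O((m+\sqrt{m\kappa})\log\frac1\varepsilon)$ summand gradients using Katyusha [2], an accelerated form of SVRG [11]. This is essentially optimal [18].

Suppose now that $n$ workers have access to all the summands, and that a fraction $\delta$ of them may be Byzantine. In BR-LSVRG [6], worker $i$ draws $b$ indices $j_1,\dots,j_b$ and sends
$$g_i^k=\frac1b\sum_{t=1}^b\big(\nabla f_{j_t}(x^k)-\nabla f_{j_t}(w_i^k)\big)+\nabla f(w_i^k).\tag{2}$$
It then moves its reference point $w_i$ to $x^k$ with probability $p$. The server steps along a robust aggregate of these vectors. Fedin and Gorbunov prove linear convergence when $b$ is at least of order $\delta\kappa$, and they note this requirement as a limitation. One might hope that a sharper analysis and Katyusha momentum would at least recover the single-machine rate.

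We show that robust aggregation prevents this. A robust aggregator must return any value on which all but $\delta n$ workers agree. It therefore erases a group of summands that appears in fewer than a $\delta$ fraction of the minibatches. Such a group can carry curvature of order $\delta L/b$, which the server sees only through full gradients. So a method needs about $\sqrt{\delta\kappa/b}$ full gradients, in addition to $\sqrt\kappa$ rounds. Balancing $m\sqrt{\delta\kappa/b}$ against $b\sqrt\kappa$ gives $\delta^{1/3}m^{2/3}\sqrt\kappa$.

**Contributions.** Let $B=\delta n\ge1$ be the tolerated number of Byzantine workers, and put
$$Q_\ell(\omega)=\delta\,(m/\delta)^{1/(2-\omega^\ell)}.$$

- *Lower bound (Theorems 1 and 2).* Consider the methods of Definition 2: independent sampling, no private worker state, and an arbitrary server behind an arbitrary robust aggregator. With $\ell$ minibatch sizes, they need $\Omega\big(Q_\ell(\tfrac{B}{2B+1})\sqrt\kappa\log\frac1\varepsilon\big)$ gradients per worker in high dimension, provided $Q_\ell(\tfrac B{2B+1})\sqrt\kappa\ge8(m+\sqrt{m\kappa})$.
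- *Private refreshes (Theorem 3).* Suppose that workers refresh their reference points independently, exactly as in [6], that $B\ge\log_2m$, and that $\kappa\ge64m^{2/3}$. Then $\Omega(\delta m^{2/3}\sqrt\kappa\log\frac1\varepsilon)$ gradients are needed. We prove this for coordinate-wise median aggregation with a linear-span server, and for any server against a mobile adversary.
- *Upper bound (Theorem 4).* For fixed $\ell$ and an aggregator with constant $c=O(1)$, a new method needs $\tilde O\big(m+(1+Q_\ell(\frac12))\sqrt\kappa\big)$ gradients per worker. It matches Theorem 2, in the range of that theorem, up to logarithms when $B\ge\log_2m$.

### 1.1 Technical Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $\mathrm e$ for Euler's number, and $x^*$ for the solution of (1). We also write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$ and $\operatorname{gap}_F(x)=F(x)-\min F$. All methods start at $x^0=0$.

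**Byzantine workers.** Throughout, $B=\delta n$ is an integer with $1\le B<n/2$. At most $B$ workers are Byzantine. They are omniscient and may send anything. The remaining workers are called regular.

**Robust aggregation.** We use the same notion as [6].

**Definition 1 ([13, 9]).** A possibly randomized map $\mathtt{ARAgg}$ is a $(\delta,c)$-agnostic robust aggregator if it has the following property. Whenever a set $\mathcal G$ of $G\ge n-B$ inputs satisfies $\frac1{G(G-1)}\sum_{i,l\in\mathcal G}\mathbb E\|x_i-x_l\|^2\le\sigma^2$, we have
$$\mathbb E\Big\|\mathtt{ARAgg}(x_1,\dots,x_n)-\frac1G\sum_{i\in\mathcal G}x_i\Big\|^2\le c\delta\sigma^2.$$

The geometric median with bucketing has $c=O(1)$ when $\delta$ is bounded away from $1/2$ [9, Theorem D.1]. Taking $\sigma=0$ shows that, whatever $c$ is,
$$\text{if at least } n-B \text{ inputs equal } v, \text{ then the output is } v \text{ almost surely.}\tag{3}$$

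**Methods.** The following class leaves the server unrestricted apart from what it observes.

**Definition 2.** A *minibatch method* proceeds in rounds. Round $k$ has three steps.

1. Using its history and its own randomness, the server announces at most $P$ points and a vector-valued map $\phi_k$. It also announces either a minibatch size $b_k\in[m]$ or a *full round*, for which we set $b_k=m$.
2. Each regular worker draws $b_k$ fresh uniform indices, independently of each other and of other workers. In a full round it takes all of $[m]$. It evaluates the values and gradients of these summands at the announced points and sends $\phi_k$ of the resulting list. The indices themselves are not arguments of $\phi_k$.
3. The server receives $\mathtt{ARAgg}$ of the $n$ messages.

The server decides when to stop and outputs any point $\hat x$. The number $P$ is arbitrary but does not depend on $d$. The *cost* of a run is $\sum_kb_k$.

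The class contains BR-LSVRG with a common refresh coin and Byz-VR-MARINA [9] with uniform sampling and no compression. It also contains their variants with server momentum, restarts or quasi-Newton steps.

We also consider the *mobile model*, which has no aggregator. There the server reads all $n$ messages, but in every round an omniscient adversary may first replace any $B$ of them.

**Assumptions.** We use the main assumption of [6].

**Assumption 1.** Each $f_j$ is convex and $L$-smooth, and $f$ is $\mu$-strongly convex.

Fix $m,n,\delta,L,\mu$. A method is *$\varepsilon$-accurate* if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$ in every dimension, for every problem satisfying Assumption 1 and every admissible attack.

### 1.2 Related Work

Byzantine-robust variance-reduced methods include Byrd-SAGA [19], Byz-VR-MARINA [9], BR-LSVRG [6] and the methods of Rammal et al. [16]. None of them is accelerated. Acceleration under robust aggregation is studied by Shi et al. [17] and Gaucher et al. [8], and under robust gradient estimation by Jambulapati et al. [10]. These works do not address the minibatch complexity of (1).

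Lower bounds in the bounded-variance model appear in [1, 12, 17]. The class of methods in [17] also accesses the workers through an aggregator, but the aggregator is chosen adversarially and the server is restricted to a linear span. Karimireddy et al. [12] observed that median-like rules discard rare gradients even without an attack, which is the starting point of our construction. Byzantine workers that change identity are studied in [5].

Several of our tools are borrowed. The hard function modifies Nesterov's chain [15] using the insensitive links, odd–even splitting and random directions of Woodworth and Srebro [18]. Links that are revealed with small probability appear in [4]. The pigeonhole argument over batch sizes, and exponents of the form $1/(2-2^{-\ell})$, are familiar from batched bandits [7]. Our method combines nested reference points [20] with inexact accelerated proximal steps [14], arranged as in linear coupling [3].

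## 2 Main Results

The lower bounds use the following lemma, which is proved in Appendix A.

**Lemma 1.** Let $\lambda\ge16\mu$, $0<\varepsilon\le1/64$ and $P\ge1$. For all large $d$ there are a random convex $\lambda$-smooth function $h$ on $\mathbb R^d$ and coordinate subspaces $V_0\subseteq V_1\subseteq\cdots$ with the following properties. First, $\nabla h(0)\in V_0$ and $\nabla h(V_t)\subseteq V_{t+1}$. Second, the minimizer $x^*$ of $h+\frac\mu2\|\cdot\|^2$ has non-random norm. Third, let $\hat x$ be a random point with $\mathbb E\|\hat x-x^*\|^2\le\varepsilon\|x^*\|^2$, and let $I\ge0$ be a random integer. Then
$$\mathbb E I\ge\frac1{192}\sqrt{\lambda/\mu}\,\ln\frac1\varepsilon$$
in each of two cases:

(a) $\hat x$ is produced by a randomized procedure that is given $\nabla h(0)$ and makes $I$ adaptive calls, each returning values and gradients of $h$ at up to $P$ points;

(b) $\hat x\in V_I$.

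Our first theorem says how many rounds with large batches are needed.

**Theorem 1.** Let $0<\varepsilon\le1/64$, $s\in[m]$, $\theta=s/m$ and $\theta\kappa\ge32$. Put
$$\pi_\theta(b)=\min\big\{1,(\mathrm e\theta b/\delta)^{B+1}\big\}.$$
For every $\varepsilon$-accurate minibatch method there is a problem satisfying Assumption 1 on which, with all workers following the protocol,
$$\mathbb E\sum_k\pi_\theta(b_k)\ge\frac1{200}\sqrt{\theta\kappa}\,\ln\frac1\varepsilon.\tag{4}$$
In the mobile model, (4) holds for a suitable problem and adversary.

*Proof.* Take $h$ from Lemma 1 with $\lambda=\theta(L-\mu)$. Since $\kappa\ge32$, we have $\lambda/\mu\ge\frac{31}{32}\theta\kappa\ge16$, and the bound of the lemma is at least the right-hand side of (4). Define
$$f_j(x)=\frac\mu2\|x\|^2+\begin{cases}h(x)/\theta,& j\le s,\\ 0,& j>s.\end{cases}\tag{5}$$
Then $f=h+\frac\mu2\|\cdot\|^2$, and Assumption 1 holds.

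Call an index $j\le s$ *special*. Call a round *informative* if more than $B$ workers use a special index in it, and let $I$ be the number of informative rounds.

In a minibatch round, each worker draws a special index with probability at most $\theta b_k$. Conditionally on the past, the round is therefore informative with probability at most
$$\binom n{B+1}(\theta b_k)^{B+1}\le\Big(\frac{\mathrm en\theta b_k}{B+1}\Big)^{B+1}\le\Big(\frac{\mathrm e\theta b_k}\delta\Big)^{B+1}.\tag{6}$$
For a full round, $\pi_\theta(m)=1$. Hence $\mathbb EI\le\mathbb E\sum_k\pi_\theta(b_k)$.

In an uninformative round, at least $n-B$ workers see only copies of $\frac\mu2\|\cdot\|^2$. They all send the same vector $v$, which the server could have computed itself. By (3), the server receives $v$. In the mobile model, the adversary replaces the other messages by $v$ in such rounds and does nothing in informative rounds.

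Thus the whole run can be simulated by a procedure that draws the workers' indices itself and calls $h$ only in informative rounds, at the announced points. Lemma 1(a) gives (4) on average over $h$, and hence for some realization of $h$. $\square$

**Corollary 1.** Let $0<\varepsilon\le1/64$ and $1\le b\le\delta\min\{m/6,\kappa/350\}$. Suppose that an $\varepsilon$-accurate minibatch method uses $K_{\rm full}$ full rounds and $K_{\rm mini}$ other rounds, the latter with minibatch sizes at most $b$. Then, on some problem,
$$\mathbb EK_{\rm full}+2^{-(B+1)}\,\mathbb EK_{\rm mini}\ge\frac1{700}\sqrt{\frac{\delta\kappa}b}\,\ln\frac1\varepsilon.$$

*Proof.* Take $s=\lfloor\delta m/(2\mathrm eb)\rfloor\ge1$. Then $\delta/(4\mathrm eb)\le\theta\le\delta/(2\mathrm eb)$, so $\theta\kappa\ge32$ and $\pi_\theta(b)\le2^{-(B+1)}$. Apply Theorem 1. $\square$

This explains the batch size condition in [6]. With stepsize $\gamma=1/(144L)$ and $p=\gamma\mu$, Theorem 2 of [6] shows that $b=O(1+c\delta\kappa)$ suffices for $O(\log\frac\kappa\varepsilon)$ expected full gradients per worker. Its proof also applies to a common coin. Corollary 1 shows that, up to logarithms, no minibatch method achieves so few full gradients with a smaller batch, provided $b\le\delta m/6$ and $K_{\rm mini}\le2^B$. By contrast, SVRG on one machine needs only logarithmically many full gradients with $b=1$.

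We now turn to the total cost. A method *uses $\ell$ minibatch sizes* if, apart from full rounds, every $b_k$ belongs to a set of at most $\ell$ numbers. This set may depend on $m,n,\delta,L,\mu,\varepsilon$.

**Theorem 2.** Let $0<\varepsilon\le1/64$, $\ell\ge1$, $\omega=B/(2B+1)$ and $Q=Q_\ell(\omega)$. Suppose that $Q\ge\sqrt m$ and $Q\sqrt\kappa\ge8m$. Every $\varepsilon$-accurate minibatch method that uses $\ell$ minibatch sizes has expected cost at least
$$\frac1{800}\,Q\sqrt\kappa\,\ln\frac1\varepsilon$$
on some problem, with all workers following the protocol. The same bound holds in the mobile model for a suitable adversary.

*Proof.* Let $W=(m/\delta)^{1/(2-\omega^\ell)}>1$, and define
$$t_r=\frac\delta{\mathrm e}W^{2-\omega^{r-1}}\quad(1\le r\le\ell+1),\qquad\vartheta_r=\Big(\frac{t_1}{t_{r+1}}\Big)^2\quad(0\le r\le\ell).$$
The $t_r$ increase from $t_1=Q/\mathrm e$ to $t_{\ell+1}=m/\mathrm e$, and $1\ge\vartheta_r\ge(Q/m)^2$. Since $(B+1)(2\omega-1)=\omega-1$, for $1\le r\le \ell$ we have
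$$\Big(\frac{\mathrm e\vartheta_rt_r}\delta\Big)^{B+1}=W^{(B+1)(2\omega-1)\omega^{r-1}}=W^{\omega^r-\omega^{r-1}}=\frac{t_r}{t_{r+1}}.\tag{7}$$

Put $t_0=0$. At least one of the $\ell+1$ disjoint intervals $(t_r,t_{r+1})$, $0\le r\le\ell$, contains no minibatch size of the method. It does not contain $m$ either. Fix this $r$ and take $s=\lfloor\vartheta_rm\rfloor$. The hypotheses give $s\ge1$, $\vartheta_r/2\le\theta\le\vartheta_r$ and $\theta\kappa\ge32$.

Every batch size $b$ used by the method satisfies $\pi_\theta(b)\le b/t_{r+1}$. This is clear if $b\ge t_{r+1}$. Otherwise $b\le t_r$, so $r\ge1$, and (7) gives
$$\pi_\theta(b)\le\Big(\frac{\mathrm e\vartheta_rt_r}\delta\Big)^{B+1}\Big(\frac b{t_r}\Big)^{B+1}\le\frac{t_r}{t_{r+1}}\cdot\frac b{t_r}.$$
By Theorem 1,
$$\mathbb E\sum_kb_k\ge\frac{t_{r+1}}{200}\sqrt{\frac{\vartheta_r\kappa}2}\,\ln\frac1\varepsilon=\frac{Q\sqrt\kappa}{200\,\mathrm e\sqrt2}\ln\frac1\varepsilon.\qquad\square$$

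The two hypotheses say that $Q\sqrt\kappa$ dominates both terms of the single-machine complexity.

For $\ell=1$, the exponent of $m$ is $(2B+1)/(3B+2)$. It equals $3/5$ for $B=1$, equals $7/11$ for the value $B=3$ used in the experiments of [6], and tends to $2/3$.

For general $\ell$, the exponent is at least $\frac12+\frac14 3^{-\ell}$. So for fixed $\delta$ and $\kappa\ge64m$, a method needs $\Omega(\log\log m)$ minibatch sizes to come within a factor $\operatorname{polylog}(m)$ of Katyusha.

In [6], each worker tosses its own refresh coin. This creates private state, which Definition 2 excludes. The next result treats that worker rule directly.

**Theorem 3.** Let $0<\varepsilon\le1/64$, $B\ge\log_2m$ and $\kappa\ge64m^{2/3}$. Suppose that the workers run (2) for $K$ iterations with independent refresh coins and $w_i^0=0$, where $b,p,K$ do not depend on $d$. Consider either of the following settings.

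(i) The aggregator returns zero in every coordinate in which at least $n-B$ inputs are zero. The iterates and the output lie in the span of the previous aggregates.

(ii) The server is arbitrary and operates in the mobile model.

If the method is $\varepsilon$-accurate, then
$$K(b+pm)\ge\frac1{3100}\,\delta m^{2/3}\sqrt\kappa\,\ln\frac1\varepsilon.$$
In setting (i), accuracy in attack-free runs is enough for this conclusion.

The expected number of gradients per worker is at least $K(b+pm)$. Setting (i) includes BR-LSVRG with the coordinate-wise median and bucketing, since fewer than half of the buckets can contain one of $B$ given inputs. It also includes all server-momentum variants of that method.

*Proof.* Use problem (5), with $\theta$ chosen below and $\theta\kappa\ge32$. Split the iterations into blocks of length $D$, and take $P=D$ in Lemma 1.

Call a worker *ahead* at an iteration if it draws a special index there, or if it refreshed its reference point at an earlier iteration of the same block. A worker that is not ahead sends $\mu x^k+\nabla h(w_i^k)$, where $w_i^k$ is $0$ or an iterate from an earlier block.

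Call an iteration *informative* if it ends a block or if more than $B$ workers are ahead. Let $I$ be the number of informative iterations. We claim that
$$\mathbb EI\ge\frac1{200}\sqrt{\theta\kappa}\,\ln\frac1\varepsilon.\tag{8}$$

In setting (i), let all workers follow the protocol, and let $I_k$ count the informative iterations before iteration $k$. We show by induction that all aggregates from before iteration $k$, and hence $x^k$, lie in $V_{I_k}$. Given this, every message of iteration $k$ lies in $V_{I_k+1}$. Iterates from earlier blocks lie in $V_{I_k-1}$, so a worker that is not ahead sends a vector in $V_{I_k}$. The new aggregate therefore lies in $V_{I_k+1}$, and it lies in $V_{I_k}$ if the iteration is uninformative. This completes the induction, and Lemma 1(b) gives (8).

In setting (ii), at each uninformative iteration the adversary replaces the messages of the workers that are ahead by zero. At informative iterations it does nothing. The run can be simulated with one call per informative iteration, made at the iterates of the current block so far. Lemma 1(a) gives (8).

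If $b>\delta m^{2/3}/(4\mathrm e)$, take $\theta=1$ and $D=1$. Then $I=K$, and (8) proves the theorem.

Otherwise, take $s=\lfloor m^{1/3}\rfloor$ and $D=\lceil\delta/(4\mathrm ep)\rceil$. Then $\frac12m^{-2/3}\le\theta\le m^{-2/3}$. At a given iteration, the workers are ahead independently, each with probability at most $\theta b+(D-1)p\le\delta/(2\mathrm e)$. As in (6), more than $B$ of them are ahead with probability at most $2^{-(B+1)}\le1/m$. Hence
$$\mathbb EI\le\frac KD+\frac Km\le\frac{4\mathrm e}{\delta m}K(b+pm).$$
Together with (8) and $800\,\mathrm e\sqrt2<3100$, this proves the theorem. $\square$

We next give a minibatch method that attains the lower bound. Choose $1\le b_1\le\dots\le b_\ell\le m$, and put $b_{\ell+1}=m$. For $r\le\ell$, let $\mathtt{Diff}_r(x,w)$ be the aggregate of the messages
$$\frac1{b_r}\sum_{t=1}^{b_r}\big(\nabla f_{j_t}(x)-\nabla f_{j_t}(w)\big).$$
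Let $\mathtt{Diff}_{\ell+1}(x,w)=\nabla f(x)-\nabla f(w)$, which a full round delivers exactly by (3). We call the round used by $\mathtt{Diff}_r$ a round of *level $r$*.

Set $A=5\cdot10^5$ and $\rho=16(c+1)\delta$; we have not optimized constants. Define the non-increasing sequence
$$\lambda_0=L\max\{15,A\rho\},\qquad\lambda_r=\max\Big\{\mu,\frac{A\rho L}{b_r}\Big\}\ \ (1\le r\le\ell),\qquad\lambda_{\ell+1}=\mu.$$
The routine $\mathtt{Step}_r(w,g,\lambda)$ approximately minimizes
$$F_{w,g,\lambda}(x)=D_f(x,w)+\langle g,x-w\rangle+\frac\lambda2\|x-w\|^2.$$

> **Algorithm 1: Byzantine-Robust Nested SVRG (BR-NSVRG)**
>
> *Main loop.* Start from $w=x^0$ and repeat $S$ times: obtain $\nabla f(w)$ in a full round, and set $w\leftarrow\mathtt{Step}_{\ell+1}(w,\nabla f(w),0)$. Output $w$.
>
> $\mathtt{Step}_0(w,g,\lambda)$: return $w-g/(\lambda+L)$.
>
> $\mathtt{Step}_r(w,g,\lambda)$ for $r\ge1$:
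> 1. Set $\Lambda=\lambda_{r-1}$, $\tau=\sqrt{\lambda_r/\Lambda}$, $N=\lceil400/\tau\rceil$, $J=\lceil\log_2(4A/\tau^2)\rceil$ and $x_0=z_0=w$.
> 2. For $k=0,\dots,N-1$:
>    - Set $y_k=\tau z_k+(1-\tau)x_k$ and $v_0=x_k$.
>    - For $t=0,\dots,J-1$, set $g_t=g+\lambda(v_t-w)+\Lambda(v_t-y_k)+\mathtt{Diff}_r(v_t,w)$ and $v_{t+1}=\mathtt{Step}_{r-1}(v_t,g_t,\lambda+\Lambda)$.
>    - Set $x_{k+1}=v_J$ and $z_{k+1}=z_k+(x_{k+1}-y_k)/\tau$.
> 3. Return $\frac1N\sum_{k=0}^{N-1}x_k$.

For $\ell=1$, the minibatch messages are SVRG estimators with a common reference point, up to a shift known to the server.

**Theorem 4.** Let Assumption 1 hold, and let $0<\varepsilon<1$ and $S=\lceil\log_{16}(\kappa/\varepsilon)\rceil$. With any $(\delta,c)$-agnostic robust aggregator, BR-NSVRG is $\varepsilon$-accurate. There is $\Gamma=O(\log2\kappa)$, with a constant depending only on $c$, such that the method uses at most

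- $S\Gamma^{\ell+1}\sqrt\kappa$ rounds of level $1$, and
- $S\Gamma^{\ell+1}\big(1+\sqrt{\delta\kappa/b_r}\big)$ rounds of level $r+1$, for each $1\le r\le\ell$.

With $b_r=\big\lceil\delta(m/\delta)^{(2-2^{1-r})/(2-2^{-\ell})}\big\rceil$, its cost is
$$O\Big(\ell\,S\,\Gamma^{\ell+1}\Big(m+\big(1+Q_\ell(\tfrac12)\big)\sqrt\kappa\Big)\Big).$$

*Proof.* We start with two estimates. Let $\zeta=\mathtt{Diff}_r(x,w)-(\nabla f(x)-\nabla f(w))$, and let $u$ be any point. Conditionally on the past, for $r\le\ell$ the regular messages are independent and unbiased. Their variance satisfies
$$\mathsf v\le\frac1{b_rm}\sum_j\|\nabla f_j(x)-\nabla f_j(w)\|^2\le\frac{4L}{b_r}\big(D_f(x,u)+D_f(w,u)\big),$$
where we used $\|\nabla f_j(x)-\nabla f_j(u)\|^2\le2LD_{f_j}(x,u)$ [15]. Definition 1 applies with $\sigma^2=2\mathsf v$, so $\mathbb E\|\zeta\|^2\le(4c\delta+2/G)\mathsf v$. Since $2/G\le4/n\le4\delta$, we obtain
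$$\mathbb E\|\zeta\|^2\le\frac{\lambda_r}A\big(D_f(x,u)+D_f(w,u)\big).\tag{9}$$
This also holds for $r=\ell+1$, where $\zeta=0$.

Next, let $\Phi$ be $\Lambda$-strongly convex with minimizer $v^*$, and let $\tilde\Phi=\Phi+\langle\zeta,\cdot\rangle$. For all $v,v'$,
$$\tilde\Phi(v)-\tilde\Phi(v')\le\operatorname{gap}_\Phi(v)+\langle\zeta,v-v^*\rangle+\langle\zeta,v^*-v'\rangle-\frac\Lambda2\|v'-v^*\|^2.$$
Applying Young's inequality to both inner products gives
$$\operatorname{gap}_{\tilde\Phi}(v)\le2\operatorname{gap}_\Phi(v)+\|\zeta\|^2/\Lambda.\tag{10}$$
The same holds with $\Phi$ and $\tilde\Phi$ exchanged.

We now prove by induction on $r$ that $F=F_{w,g,\lambda}$ satisfies
$$\mathbb E\operatorname{gap}_F\big(\mathtt{Step}_r(w,g,\lambda)\big)\le\tfrac1{16}\operatorname{gap}_F(w)\tag{11}$$
whenever $\lambda\ge\lambda_r$, and also when $r=\ell+1$ and $\lambda=0$. In all these cases $F$ is $\lambda_r$-strongly convex.

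For $r=0$, the routine takes a gradient step on a $(\lambda+L)$-smooth, $\lambda$-strongly convex function. This multiplies the gap by at most $L/(\lambda+L)\le1/16$.

Let $r\ge1$, and let $u$ minimize $F$. Put
$$\Delta=\operatorname{gap}_F(w),\qquad\Delta_k=\operatorname{gap}_F(x_k),\qquad\Psi_k=\Delta_k+\frac{\lambda_r}2\|z_k-u\|^2.$$
Then $\Psi_0\le2\Delta$. Define $\Phi_k=F+\frac\Lambda2\|\cdot-y_k\|^2$ and $p_k=\tau u+(1-\tau)x_k$. We have $p_k-y_k=\tau(u-z_k)$, $p_k-x_{k+1}=\tau(u-z_{k+1})$ and $\Lambda\tau^2=\lambda_r$. By convexity,
$$F(u)\le\min\Phi_k\le\Phi_k(p_k)\le F(u)+\Psi_k-\tau\Delta_k.\tag{12}$$

*Inner loop.* Condition on the start of iteration $k$, and put $E_t=\operatorname{gap}_{\Phi_k}(v_t)$. By (12) and strong convexity,
$$E_0\le\Delta_k+\frac{\lambda_r}2\|x_k-z_k\|^2\le\Delta_k+\lambda_r\|x_k-u\|^2+\lambda_r\|z_k-u\|^2\le3\Psi_k.$$
Let $\zeta_t$ be the error of $\mathtt{Diff}_r(v_t,w)$. We have $D_f(\cdot,u)\le\operatorname{gap}_F$, and (12) gives $\operatorname{gap}_F(v_t)\le E_t+\Psi_k$. So (9) yields
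$$\mathbb E\|\zeta_t\|^2\le\frac{\lambda_r}A(\mathbb EE_t+\Psi_k+\Delta).$$

Since $g_t=\nabla\Phi_k(v_t)+\zeta_t$, the function $F_{v_t,g_t,\lambda+\Lambda}$ equals $\Phi_k+\langle\zeta_t,\cdot\rangle$ up to a constant. The induction hypothesis and two applications of (10) give
$$\mathbb EE_{t+1}\le\frac14\mathbb EE_t+\frac9{8\Lambda}\mathbb E\|\zeta_t\|^2\le\frac12\mathbb EE_t+\frac{9\tau^2}{8A}(\Psi_k+\Delta).$$
By the choice of $J$, and because $3\tau^2N(N+1)\le3\cdot401\cdot402\le A$,
$$\mathbb EE_J\le\frac{3\tau^2}A(\Psi_k+\Delta)\le\frac{\Psi_k+\Delta}{N(N+1)}.\tag{13}$$

*Outer loop.* Let $\bar v$ minimize $\Phi_k$. Strong convexity gives $\frac\Lambda2\|x_{k+1}-\bar v\|^2\le E_J$ and
$$F(x_{k+1})\le\min\Phi_k+E_J\le\Phi_k(p_k)-\frac\Lambda2\|p_k-\bar v\|^2+E_J.$$
By Young's inequality,
$$\|p_k-\bar v\|^2\ge\frac N{N+1}\|p_k-x_{k+1}\|^2-N\|x_{k+1}-\bar v\|^2.$$
Combining these with (12), we get
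$$\frac N{N+1}\Psi_{k+1}\le\Psi_k-\tau\Delta_k+(N+1)E_J.$$
Put $\psi_k=\mathbb E\Psi_k+\Delta$. Then (13) gives $\psi_{k+1}+\tau\,\mathbb E\Delta_k\le(1+1/N)^2\psi_k$. Unrolling this recursion,
$$\tau\sum_{k=0}^{N-1}\mathbb E\Delta_k\le\mathrm e^2\psi_0\le23\Delta.$$
Since $\tau N\ge400$, Jensen's inequality proves (11).

In the main loop, $F=f-f(w)$. Hence $\mathbb E\|\hat x-x^*\|^2\le\kappa16^{-S}\|x^0-x^*\|^2\le\varepsilon\|x^0-x^*\|^2$.

It remains to count rounds. Write $N_i,J_i,\tau_i$ for the parameters of $\mathtt{Step}_i$. One call of $\mathtt{Step}_{\ell+1}$ uses
$$\prod_{i=r}^{\ell+1}N_iJ_i\le\sqrt{\lambda_{r-1}/\mu}\,\prod_{i=r}^{\ell+1}401J_i$$
rounds of level $r$. With constants depending on $c$, we have $J_i=O(\log2\kappa)$, $\lambda_0/\mu=O(\kappa)$ and $\lambda_r/\mu=O(1+\delta\kappa/b_r)$. This gives the round counts, after absorbing the $S$ full rounds of the main loop.

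For the stated batch sizes, $b_1\le1+Q_\ell(\frac12)$ and $b_{r+1}\sqrt{\delta/b_r}\le1+Q_\ell(\frac12)$ for $1\le r\le\ell$. Summing over the levels gives the cost. $\square$

We now compare the two sides. The exponents in $Q_\ell(\frac12)$ and $Q_\ell(\frac B{2B+1})$ differ by at most $\frac49\cdot\frac1{4B+2}\le\frac1{9B}$. If $Q_\ell(\frac12)\ge\sqrt m$, then $m/\delta\le m^{3/2}$, so the ratio of the two quantities is at most $m^{1/(6B)}$. This is at most $2^{1/6}$ when $B\ge\log_2m$. Theorems 2 and 4 therefore give the following.

**Corollary 2.** Fix $\ell$, and let $c=O(1)$, $0<\varepsilon\le1/64$ and $B\ge\log_2m$. Suppose that $Q_\ell(\frac12)\sqrt\kappa\ge9(m+\sqrt{m\kappa})$. Then the optimal worst-case expected cost of $\varepsilon$-accurate minibatch methods with $\ell$ minibatch sizes is
$$\delta\,(m/\delta)^{1/(2-2^{-\ell})}\sqrt\kappa\,\log\frac1\varepsilon,$$
up to factors polylogarithmic in $\kappa$. For $\ell=1,2,3$, the factor multiplying $\sqrt\kappa\log\frac1\varepsilon$ is $\delta^{1/3}m^{2/3}$, $\delta^{3/7}m^{4/7}$ and $\delta^{7/15}m^{8/15}$, respectively.

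For comparison, take $c=O(1)$ and omit logarithms. The complexity reported for BR-LSVRG in [6] is $m+\kappa+\kappa\sqrt{\delta m}+\kappa^2\sqrt\delta$. The bound for Byz-VR-MARINA, at its best batch size, is $m+(1+\delta^{1/3}m^{2/3})\kappa$, although it needs only the Polyak–Łojasiewicz condition. Under Assumption 1, BR-NSVRG with $\ell=1$ replaces $\kappa$ by $\sqrt\kappa$ in the latter bound. Corollary 2 shows that, in its range, no minibatch method with one minibatch size improves on this polynomially.

## 3 Discussion

With independent sampling and stateless workers, robust aggregation can make $n$ workers polynomially slower than one machine, even if none of them misbehaves. Additional batch sizes recover the loss at the rate given by Corollary 2.

These lower bounds concern an architecture, not every Byzantine-robust protocol. If all workers share a random seed, their messages coincide and Katyusha runs unchanged. The bounds also do not cover workers that accumulate private information, as in [19, 16], or servers that track individual workers against a fixed Byzantine set.

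Three gaps remain. For constant $B$, our upper and lower bounds differ by up to $m^{1/(6B)}$, besides logarithms. Theorem 2 says nothing when $Q<\sqrt m$. For private refresh coins, Theorem 3 has the factor $\delta$ in place of $\delta^{1/3}$, and we do not know the right dependence.

## A Proof of Lemma 1

We build the chain from squared distances to bounded sets. This lets us allow queries of arbitrary norm.

**Construction.** Let $q=1-2\sqrt{\mu/\lambda}\in[\frac12,1)$. Let $N$ be the largest integer with $q^{2(N+1)}\ge16\varepsilon$. Since $\varepsilon\le1/64$, we have $N\ge0$. Choose $T>N$ with $q^{2(T-N)}\le\frac12$.

Let $u_0,\dots,u_T$ be standard basis vectors of $\mathbb R^d$, sampled uniformly without replacement and multiplied by independent random signs. Put
$$V_t=\operatorname{span}\{u_j:j\le\min(t,T)\},\qquad x^*=\sum_{t=0}^Tq^tu_t,\qquad R=\|x^*\|.$$
For $1\le t\le T$, define
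$$r_t=(1-q)^2\sum_{j=t}^Tq^j,\qquad\eta_t=(1-q)q^{t-1}-r_t.$$
Since $r_t<(1-q)q^t$, we have $\eta:=\min_t\eta_t>0$. For $i\in\{0,1\}$, let
$$C_i=\big\{x:\ \|x\|\le R,\ \ \langle u_{t-1}-u_t,x\rangle\le\eta_t\text{ for all }t\in[T]\text{ with }t\equiv i\ (\mathrm{mod}\ 2)\big\}.$$
Both sets are closed and convex and contain $0$. With $a=\mu\sum_{j=0}^Tq^j$, define
$$h(x)=\frac\lambda4\sum_{i=0}^1\operatorname{dist}^2(x,C_i)-a\langle u_0,x\rangle.$$
Its gradient is $\frac\lambda2\sum_i(x-\Pi_{C_i}x)-au_0$, where $\Pi$ denotes Euclidean projection. So $h$ is convex and $\lambda$-smooth, and $\nabla h(0)=-au_0\in V_0$.

**The minimizer.** The point $x^*$ violates constraint $t$ by exactly $r_t$. Normals of the same parity are orthogonal and have squared norm $2$. So the projection of $x^*$ onto the polyhedron defined by the linear constraints of $C_i$ is
$$x^*-\frac12\sum_{t\equiv i}r_t(u_{t-1}-u_t).$$
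This polyhedron contains $0$, so the projection has norm at most $R$ and equals $\Pi_{C_i}x^*$. Using $\frac\lambda4(1-q)^2=\mu$, we get
$$\nabla h(x^*)=\frac\lambda4\sum_{t=1}^Tr_t(u_{t-1}-u_t)-au_0=-\mu x^*.$$
Thus $x^*$ minimizes $h+\frac\mu2\|\cdot\|^2$.

**The chain property.** Let $C_i^k$ and $h_k$ be defined like $C_i$ and $h$, but with only the constraints $t\le k$. Fix $k\ge1$ and $i$, and let $t'\in\{k-1,k\}$ have parity $i$. The set $C_i^k$ depends only on the vectors $u_j$ with $j\le t'$. The omitted constraints have $t\ge t'+2$, so they involve only vectors $u_j$ with $j>t'$. Consequently, for $y=\Pi_{C_i^k}x$,
$$|\langle u_j,y\rangle|\le\eta/2\ \text{ for all }j>t'\quad\Longrightarrow\quad y\in C_i\quad\Longrightarrow\quad y=\Pi_{C_i}x.\tag{14}$$

Suppose that $x\in V_{k-1}$. Orthogonal projection onto $V_{t'}$ maps $C_i^k$ into itself and does not increase distances to $x$, so $y\in V_{t'}$. Then (14) applies for both values of $i$, and $\nabla h(x)\in V_k$.

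**The error.** Let $\xi=\sum_{t=N+1}^Tq^tu_t$. By the choice of $N$ and $T$,
$$\|\xi\|^2\ge\tfrac12q^{2(N+1)}R^2\ge8\varepsilon R^2.$$
Let $\mathcal E$ be the event $\|\hat x-x^*\|\ge\|\xi\|$. Markov's inequality gives $\Pr(\mathcal E)\le\frac18$. We show that $\Pr(I>N)\ge\frac14$ in both cases.

In case (b), $I\le N$ implies $\hat x\in V_N$, and hence $\mathcal E$. So $\Pr(I>N)\ge\frac78$.

In case (a), consider a surrogate run with the same internal randomness, in which the $k$-th call is answered using $h_k$. Let $\tilde x$ be its output. Set $\tilde x=0$ if this run attempts more than $N$ calls or does not stop.

Condition on the internal randomness. The points of the $k$-th call are functions of $u_0,\dots,u_{k-1}$. For each such point and each $i$, the projection $y$ in (14) is a function of $u_0,\dots,u_{t'}$, and $\|y\|\le R$. Given these vectors, each $u_j$ with $j>t'$ is supported on a coordinate that is uniform among at least $d-T$ choices. Hence
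$$\Pr\big(|\langle u_j,y\rangle|>\eta/2\big)\le\frac{4R^2}{\eta^2(d-T)}.$$
There are at most $2NPT$ such events, and $N,P,T,R,\eta$ do not depend on $d$. For large $d$, with probability at least $\frac78$ none of them occurs. In that case (14) shows that all surrogate answers are correct for $h$, so $\hat x=\tilde x$ or $I>N$.

The point $\tilde x$ is a function of $u_0,\dots,u_N$. Given these vectors, $\xi$ is symmetrically distributed, so $\langle\tilde x,\xi\rangle\le0$ with probability at least $\frac12$. On this event $\langle x^*-\tilde x,\xi\rangle\ge\|\xi\|^2$, and therefore $\|\tilde x-x^*\|\ge\|\xi\|$. It follows that $\Pr(\mathcal E\text{ or }I>N)\ge\frac12-\frac18$, and so $\Pr(I>N)\ge\frac14$.

**Conclusion.** We have $N+1=\big\lfloor\ln\frac1{16\varepsilon}\big/\big(2\ln\frac1q\big)\big\rfloor\ge1$. Also $\ln\frac1q\le2(1-q)=4\sqrt{\mu/\lambda}$ and $\ln\frac1{16\varepsilon}\ge\frac13\ln\frac1\varepsilon$. Therefore
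$$\mathbb EI\ge\frac{N+1}4\ge\frac{\ln\frac1{16\varepsilon}}{16\ln\frac1q}\ge\frac1{192}\sqrt{\lambda/\mu}\,\ln\frac1\varepsilon.\qquad\square$$
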